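# FISTA is an asymptotically optimal momentum schedule for almost quadratic functions with unknown growth parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aujol, Dossal and Rondepierre showed that FISTA, once its friction is tuned to the target accuracy, is accelerated without any estimate of the growth parameter μ. We ask whether another momentum sequence could use the same information better. We consider smooth convex functions with quadratic growth and flatness $\mathcal H_2$, and Nesterov's iteration with step $1/L$ and any prescribed momentum coefficients in $[0,1]$. For high accuracy and small $\mu/L$, the best possible number of iterations is equivalent to $\sqrt{L/\mu}\log(1/\varepsilon)$ if μ is known, and to $2\sqrt{L/\mu}\log(1/\varepsilon)$ if it is not. FISTA attains the second bound. The lower bound holds for strongly convex functions arbitrarily close to quadratic ones. It fails for exactly quadratic functions, on which a restart schedule achieves the constant $3/2$.

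**Key-words:** Nesterov acceleration, FISTA, quadratic growth, lower bounds, restart.

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R$ be a convex function with an $L$-Lipschitz gradient and a quadratic growth of parameter μ, and let $\kappa=\mu/L$. Many accelerated methods are instances of the iteration

$$x_{-1}=x_0,\qquad y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\tfrac1L\nabla F(y_n). \tag{1}$$

We call a sequence $(\beta_n)$ in $[0,1]$, fixed before the run, a *schedule*. Nesterov's scheme for strongly convex functions (NSC) [13] takes $\beta_n=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}$. FISTA [7], in the form of [9, 17], takes $\beta_n=\frac n{n+\alpha}$. A scheduled restart sets some of the $\beta_n$ to zero.

NSC reaches the accuracy ε in $\mathcal O(\kappa^{-1/2}\log\frac1\varepsilon)$ iterations, but it needs μ. It is proved in [6] that FISTA has the same order of complexity when α is proportional to $\log\frac1\varepsilon$. Knowing ε can thus replace knowing μ. The optimization in [6] is over the single number α, which leaves two questions. What does this replacement really cost? And is $n/(n+\alpha)$ the right schedule for it?

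We answer both for the functions called almost quadratic in [6], namely those which also satisfy the flatness condition $\mathcal H_2$. The following statements are asymptotic, for small κ and small ε.

- With the value of α proposed in [6], FISTA needs at most $(2+o(1))\kappa^{-1/2}\log\frac1\varepsilon$ iterations. The constant obtained in [6] is about $40.6$.
- No schedule chosen without knowing μ has a constant below $2$, even if it depends on ε in an arbitrary way. This is the main result.
- If μ is known, the best constant is $1$, and NSC attains it.

Lower bounds for prescribed coefficients are usually proved on quadratic functions. This is impossible here, because a restart schedule has a constant at most $3/2$ on them. We show instead that an arbitrarily small nonlinearity can pass the error from one eigenvalue to another during the run. The schedule then has to be efficient on each time interval separately.

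Section 2 gives the definitions, the earlier work, the main theorems and some comparisons. Section 3 explains on the continuous model where the friction $\alpha/t$ and the factor $2$ come from. The theorems are proved in Section 4, and the lemmas in Appendix A.

## 2 The best number of iterations to reach an ε-solution

### 2.1 Framework and notations

Let $X^*=\arg\min F$ and $F^*=\min F$. We denote by $\mathcal C(\kappa)$ the class of convex functions, in any finite dimension, which have an $L$-Lipschitz gradient and a nonempty $X^*$, and which satisfy for all $x$ and all $x^*\in X^*$

$$F(x)-F^*\ge\frac{\kappa L}2\,d(x,X^*)^2, \tag{$\mathcal G^2_\mu$}$$

$$F(x)-F^*\le\frac12\langle\nabla F(x),x-x^*\rangle. \tag{$\mathcal H_2$}$$

This is the class of [6, Theorem 4], without the uniqueness of the minimizer. For a suitable κ it contains the least squares functions. By Hoffman's error bound it also contains $\frac12\|(Ax-b)_+\|^2$ whenever the system $Ax\le b$ is feasible.

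As in [6], a point $x$ is an *ε-solution* if $\|\nabla F(x)\|\le\varepsilon$. We set

$$M_0=F(x_0)-F^*,\qquad \ell=\log\frac{\sqrt{2LM_0}}{\varepsilon}.$$

Since $\|\nabla F\|^2\le2L(F-F^*)$, any $x$ with $F(x)-F^*\le e^{-2\ell}M_0$ is an ε-solution. We will also use the function

$$r(\tau)=\tau\quad(0\le\tau\le1),\qquad r(\tau)=\tau-\sqrt{\tau^2-1}\quad(\tau\ge1).$$

### 2.2 State of the art

#### 2.2.1 FISTA under growth and flatness conditions

For a fixed α, polynomial rates under these conditions are given in [2, 5]. For $F\in\mathcal C(\kappa)$ with a unique minimizer and κ small, [6, Theorem 4] takes $\alpha=2\ell+2\log\frac3{2e}$ and obtains an ε-solution in about $\frac{11e^2}2\ell/\sqrt\kappa$ iterations. For composite functions without flatness, the constant in [6] is $8e^2$, and several minimizers are allowed in [4]. None of these results compares FISTA with all other schedules.

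#### 2.2.2 Restarts

Restart schemes achieve the accelerated order without knowing μ, by running several schedules or by testing the iterates, sometimes with an extra logarithm [10, 16, 18]. Heuristic restart tests were proposed in [14]. Methods which react to the iterates are not schedules, and our lower bound says nothing about them.

#### 2.2.3 Lower bounds for prescribed coefficients

Arjevani and Shamir [3] study methods with prescribed coefficients through their residual polynomials on quadratic functions. Their obstruction for unknown μ concerns a single sequence of coefficients that converges linearly for all time. It does not apply when the sequence may depend on ε.

Quadratic functions are known not to be the worst case for momentum methods. See [12] for the heavy ball, and [15] for the exact asymptotic rate of NSC on strongly convex functions. For gradient descent with Chebyshev steps, Agarwal, Goel and Zhang [1] observed that the polynomials of the sub-intervals of a schedule govern the effect of perturbations. Our lower bound uses such polynomials as well. We are not aware of an earlier optimality result for FISTA among all schedules when μ is unknown.

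### 2.3 FISTA is an asymptotically optimal schedule

We begin with the upper bounds.

**Theorem 1.** *Consider one of the following two situations:*

1. *$c>2$, and the schedule is FISTA with $|\alpha-2\ell|\le2$;*
2. *$\tau>0$, $c>1/r(\tau)$, and the schedule is NSC run with the estimate $\tilde\mu=\tau^2\mu$.*

*There exist $\kappa_0,\ell_0>0$, depending only on $c$ and τ, with the following property. If $\kappa\le\kappa_0$, $\ell\ge\ell_0$ and $F\in\mathcal C(\kappa)$, then for every $n\ge c\ell/\sqrt\kappa$ we have $F(x_n)-F^*\le e^{-2\ell}M_0$, so that $x_n$ is an ε-solution.*

The first situation includes the tuning of [6]. In the next theorem the schedule may depend on ε, $L$ and $M_0$, and even on an interval $[\kappa_+/Q,\kappa_+]$ known to contain κ.

**Theorem 2.** *Let $Q\ge1$ and*

$$0<c<\max\Big\{1,\ \frac{2\log Q}{2+\log Q}\Big\}.$$

*There exists $\kappa_0>0$ such that, for all $0<\kappa_+\le\kappa_0$ and $\eta>0$, the following holds as soon as $\ell\ge\ell_0(c,Q,\kappa_+,\eta)$. For every schedule there exist $\kappa\in[\kappa_+/Q,\kappa_+]$, $F\in\mathcal C(\kappa)$ and $x_0$, with $F(x_0)-F^*=M_0$, such that no iterate $x_n$ with $n\le c\ell/\sqrt\kappa$ is an ε-solution.*

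*Moreover, $F$ is strongly convex with modulus exactly $\kappa L$. It is the sum of a quadratic form and of a function whose gradient is $\eta L$-Lipschitz.*

Let $n(\beta,\kappa,\ell)$ be the index of the first ε-solution, maximized over $F\in\mathcal C(\kappa)$ and $x_0$ for a given $\ell$. We combine Theorem 1 with Theorem 2, taken first for $Q=1$ and then for large $Q$.

**Corollary 1.** *Whether the inner limits are read as upper or as lower limits,*

$$\lim_{\kappa_+\to0}\ \lim_{\ell\to\infty}\ \sup_{\kappa\le\kappa_+}\ \inf_\beta\ \frac{\sqrt\kappa\,n(\beta,\kappa,\ell)}\ell=1,\qquad \lim_{\kappa_+\to0}\ \lim_{\ell\to\infty}\ \inf_\beta\ \sup_{\kappa\le\kappa_+}\ \frac{\sqrt\kappa\,n(\beta,\kappa,\ell)}\ell=2.$$

*The first value is attained by NSC, and the second by FISTA with $\alpha=2\ell$.*

Theorem 2 remains true for any larger class, such as composite functions with quadratic growth. We do not claim that the constant $2$ is attained there.

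### 2.4 Comparisons

#### 2.4.1 Comparison with NSC

The constant $1/r(\tau)$ in Theorem 1 is sharp. Indeed, on $F(x)=\mu x^2/2$, NSC with $\tilde\mu=\tau^2\mu$ is a linear recursion with characteristic roots

$$\frac{1-\kappa\pm\sqrt{\kappa(1-\kappa)(\tau^2-1)}}{1+\tau\sqrt\kappa}.$$

Their largest modulus is $1-r(\tau)\sqrt\kappa+\mathcal O(\kappa)$. The initial condition $x_{-1}=x_0$ is not an eigenvector, since $1$ is not a root.

Now $r(\tau)>\frac12$ exactly when $\frac12<\tau<\frac54$. On $\mathcal C(\kappa)$, NSC therefore has a better asymptotic guarantee than FISTA if and only if

$$\frac\mu4<\tilde\mu<\frac{25}{16}\,\mu .$$

The bounds of [6] favour FISTA only for $\tilde\mu\le\mu/(16e^4)\approx\mu/874$. The sharp threshold agrees with the experiment of [6], where FISTA already wins for $\tilde\mu=\mu/10$.

#### 2.4.2 Comparison with scheduled restarts

By Theorem 2, no scheduled restart improves on the constant of FISTA over $\mathcal C(\kappa)$. One cannot take $\eta=0$ in that theorem:

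**Theorem 3.** *There exist $\kappa_0,\ell_0>0$ and, for each $\ell\ge\ell_0$, a schedule with values in $\{0,1\}$ depending only on $\ell$, with the following property. For every $\kappa\le\kappa_0$ and every quadratic $F\in\mathcal C(\kappa)$, all iterates with $n\ge\frac32\ell/\sqrt\kappa$ are ε-solutions.*

A test on least squares problems can thus show an advantage which, at high accuracy, does not survive an arbitrarily small perturbation of the Hessian.

## 3 The continuous case

This section is a heuristic guide, and it is not used in the proofs. Consider

$$\ddot x+2\theta\dot x+\omega^2x=0 .$$

For a constant θ, solutions decay at the rate $\omega\,r(\theta/\omega)$. Suppose that θ varies slowly, and that each frequency ω has to be damped by $e^{-\ell}$ before the time $c\ell/\omega$. This requires

$$\int_0^{c\ell/\omega}\omega\,r(\theta(t)/\omega)\,dt\ge\ell .$$

Since no scale is preferred, we integrate this condition against $d\omega/\omega$. At time $t$, only the frequencies below $\Omega=c\ell/t$ still matter. For $\theta\le\Omega$ their total rate is

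$$\int_0^\Omega r(\theta/\omega)\,d\omega=\theta\log\frac{e\,\Omega}{2\theta}, \tag{2}$$

and the left-hand side decreases in θ for $\theta\ge\Omega$. The maximum is $\Omega/2=c\ell/(2t)$, and it is reached only at $\theta=\Omega/2$.

Each unit of $\log t$ thus supplies a damping of at most $c\ell/2$, while each unit of $\log\omega$ requires $\ell$. This suggests $c\ge2$, with equality for the friction $2\theta(t)=2\ell/t$. That is the equation of FISTA [17] with $\alpha=2\ell$.

Three points are missing from this argument. The rate $r$ must hold for nonlinear functions (Lemma 1). The bound on (2) must have a counterpart for irregular schedules (Lemma 2). Finally, one function must be able to use a different frequency on each time interval (Lemma 3).

## 4 Discrete analysis

The change of $F$ into $La^2F(\cdot/a)$ only rescales the iterates. We therefore assume $L=1$, and the value of $M_0$ matters only through $\ell$.

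### 4.1 Three lemmas

Let $E_n=2(F(x_n)-F^*)+\|x_n-x_{n-1}\|^2$. The classical descent inequality [7, 9] reads

$$E_{n+1}\le E_n-(1-\beta_n^2)\|x_n-x_{n-1}\|^2. \tag{3}$$

Hence $E_n$ is non-increasing for every schedule. The first lemma says that, for a nearly constant momentum, $E_n$ decays almost as fast as on a quadratic function.

**Lemma 1.** *For $T\ge1$ and $\eta\in(0,1)$ there exists $C\ge1$ with the following property. Let $F\in\mathcal C(\kappa)$, $\omega=\sqrt\kappa\le1/C$, $\tau\in[0,T]$ and $\xi\in[0,1]$. If $|1-\beta_k-2\tau\omega|\le\xi\omega$ for $m\le k<n$, then*

$$E_n\le C\exp\Big(-2\omega(n-m)\big(r(\tau)-\eta-C(\xi+\omega)\big)\Big)E_m .$$

Consider next the iteration (1) on $\frac12z^2\sin^2\varphi$, where $0<\varphi<\frac\pi2$, with an additional force $e_k$:

$$z_{k+1}=\cos^2\!\varphi\,\big(z_k+\beta_k(z_k-z_{k-1})\big)+e_k. \tag{4}$$

For FISTA, the variable $\cos\varphi$ leads to Gegenbauer polynomials [11]. For a general schedule, set $v_k=(z_k-z_{k-1})\cot\varphi$ and $X_k=(z_k,v_k)^T$. Then (4) becomes

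$$X_{k+1}=\cos\varphi\;R(\varphi)B_kX_k+e_k\begin{pmatrix}1\\ \cot\varphi\end{pmatrix},\qquad R(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix},\quad B_k=\begin{pmatrix}1&0\\0&\beta_k\end{pmatrix}. \tag{5}$$

For $m\le n$, define the row vector $\rho_{m,n}=(1,0)\,RB_{n-1}\cdots RB_m$, and let $f_{m,n}(\varphi)$ be its first entry. This is an even trigonometric polynomial of degree at most $n-m$, and $|f_{m,n}|\le1=f_{m,n}(0)$ on $\mathbb R$. Without force, and with $z_{-1}=z_0$, we have

$$z_n=\cos^n\!\varphi\;f_{0,n}(\varphi)\,z_0. \tag{6}$$

**Lemma 2.** *Let $f$ be an even trigonometric polynomial of degree at most $D$, with $|f|\le1=f(0)$ on $\mathbb R$. Then for all $a,b>0$,*

$$\frac2\pi\int_0^{\pi/2}-\log\Big|f\Big(\frac a{\cos u}\Big)\Big|\,du\le Da, \tag{7}$$

$$\int_0^\infty-\log|f(\varphi)|\;W_b(\varphi)\frac{d\varphi}\varphi\le Db,\qquad\text{where } W_b(\varphi)=\frac2\pi\arcsin\min\Big\{1,\frac b\varphi\Big\}. \tag{8}$$

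For a probability measure ν on $(0,\frac\pi2)$, define the mean damping between the times $m$ and $n$ by

$$\Gamma_{m,n}(\nu)=\int-\log\big(|f_{m,n}(\varphi)|\cos^{n-m}\!\varphi\big)\,d\nu(\varphi).$$

The last lemma passes the error present at time $m$ to a new coordinate, at a polynomial cost.

**Lemma 3.** *Let ν be a probability measure with a bounded density on a compact interval $I\subset(0,\frac\pi2)$, and let $\eta>0$. There exists $C=C(\nu,I,\eta)$ with the following property.*

*Let $F$ be convex on $\mathbb R^N$, with a $1$-Lipschitz gradient, $F(0)=\min F=0$ and $\langle\nabla F(x),x\rangle\ge2F(x)$. Let $(x_k)$ be its iterates for some schedule, and let $1\le m\le n$. Then there exist $\varphi\in I$ and a function Φ on $\mathbb R^{N+1}$, with an η-Lipschitz gradient, $\Phi(0)=0$ and $\nabla\Phi(0)=0$, such that*

$$\tilde F(x,z)=F(x)+\tfrac12z^2\sin^2\varphi+\Phi(x,z)$$

*satisfies $\langle\nabla\tilde F(X),X\rangle\ge2\tilde F(X)$ for all $X$, and such that its iterates started at $(x_0,0)$ satisfy*

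$$\|\tilde x_n\|\ge\frac{e^{-\Gamma_{m,n}(\nu)}}{Cn^2}\,\|x_m\|.$$

### 4.2 Proof of Theorem 1

Let $\omega=\sqrt\kappa$, and note that $E_0=2M_0$. For NSC we have $|1-\beta_k-2\tau\omega|\le2\tau^2\omega^2$. Choose η with $c(r(\tau)-2\eta)>1$. Lemma 1 with $m=0$ and $\xi=2\tau^2\omega$ gives the claim for small ω and large $\ell$.

For FISTA, the key identity is

$$\int_0^cr(1/t)\,dt=\int_0^1\frac{1-\sqrt{1-t^2}}t\,dt+\log c=1+\log\frac c2 .$$

Since $c>2$, we can choose $t_0,\eta\in(0,1)$ with $\int_{t_0}^cr(1/t)\,dt>1+3c\eta$. Let $C$ be the constant of Lemma 1 for $T=1/t_0$. Take a partition $t_0<\dots<t_J=c$ so fine that

$$\sum_{j<J}r(1/t_j)(t_{j+1}-t_j)\ge1+3c\eta\qquad\text{and}\qquad\frac2{t_j}-\frac2{t_{j+1}}\le\frac\eta{4C}\quad(j<J).$$

Writing $t=k\omega/\ell$, we have

$$\frac{1-\beta_k}\omega=\frac{\alpha/\ell}{t+\omega\alpha/\ell}.$$

This tends to $2/t$, uniformly on $[t_0,c]$, as $\omega\to0$ and $\ell\to\infty$. So for ω small enough, in particular $\omega\le\eta/(2C)$, and for $\ell$ large, Lemma 1 applies to the indices $k$ with $t_j\le k\omega/\ell<t_{j+1}$, with $\tau=1/t_j$ and $\xi=\eta/(2C)$. Up to one, there are $\ell(t_{j+1}-t_j)/\omega$ such indices.

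We multiply the $J$ resulting inequalities and use the monotonicity of $E_n$. For $n\ge c\ell/\omega$ this gives

$$E_n\le C'e^{-2\ell(1+c\eta)}E_0,$$

where $C'$ depends only on $c$. The right-hand side is at most $e^{-2\ell}E_0$ for large $\ell$. ∎

### 4.3 Proof of Theorem 2

In this proof, $C$ and the $\mathcal O(1)$ terms may depend on $c,Q,\kappa_+,\eta$. They depend neither on $\ell$ nor on the schedule.

**Step 1: choice of κ and of the frequencies.** Assume first that $c\ge1$. Then $c<2\Lambda/(1+\Lambda)$, where $\Lambda=\frac12\log Q$. Choose an integer $J$ and $\zeta>0$ such that $s=\Lambda/(J+1)$ satisfies $s<1$ and

$$\frac{c\,e^{3s}(1+\Lambda)}{2(\Lambda-s)}\le1-2\zeta. \tag{9}$$

Set $\omega_j=\sqrt{\kappa_+}\,e^{-js}$ and $n_0=0$. For $1\le j\le J$, set

$$n_j=\lceil c\ell/\omega_{j+1}\rceil,\qquad b_j=\tfrac12e^{3s}\omega_{j+1}.$$

Define $\Theta_b(\varphi)=b\exp\int_b^\varphi W_b(u)\frac{du}u$. This function is increasing, it equals φ on $(0,b]$, and $\Theta_b(\varphi)\le\varphi$ everywhere. Since $\frac2\pi\int_0^1\frac{\arcsin x}x\,dx=\log2$, it maps $(0,\infty)$ onto $(0,2b)$.

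For $1\le j\le i\le J$, let $\nu_{ij}$ be the restriction of $s^{-1}W_{b_j}(\varphi)\,d\varphi/\varphi$ to the interval

$$I_{ij}=\{\varphi:\ \omega_i\le\Theta_{b_j}(\varphi)\le\omega_{i-1}\}.$$

Because $2b_j>\omega_{j-1}\ge\omega_{i-1}$, this interval is compact and $\nu_{ij}$ is a probability measure with a bounded density. By scaling, $I_{ij}\subset[\omega_i,K\sqrt{\kappa_+}]$ for some $K\ge3$ which depends only on $c$ and $Q$. These measures depend neither on $\ell$ nor on the schedule.

For a fixed $j$, the intervals $I_{ij}$ have disjoint interiors. Inequality (8) therefore gives

$$s\sum_{i=j}^J\int-\log|f_{n_{j-1},n_j}|\,d\nu_{ij}\le(n_j-n_{j-1})\,b_j .$$

We have $n_1\omega_2\le c\ell+1$, and $(n_j-n_{j-1})\omega_{j+1}\le c\ell s+1$ for $j\ge2$. Hence the right-hand sides add up to at most $\frac12e^{3s}c\ell(1+\Lambda)+\mathcal O(1)$. We sum over $j$, exchange the two sums and divide by $sJ=\Lambda-s$. By (9), some $i\in\{1,\dots,J\}$ satisfies

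$$\sum_{j=1}^i\int-\log|f_{n_{j-1},n_j}|\,d\nu_{ij}\le(1-2\zeta)\ell+\mathcal O(1). \tag{10}$$

Set $\kappa=\omega_{i+1}^2\in[\kappa_+/Q,\kappa_+]$ and $n_*=n_i=\lceil c\ell/\sqrt\kappa\rceil$.

All the frequencies used below lie in $[(1+s)\sqrt\kappa,K\sqrt{\kappa_+}]$. We take $\kappa_0=\kappa_0(c,Q)$ so small that $cK^2\sqrt{Q\kappa_0}\le\zeta$ and that, on this interval,

$$\varphi\le\tfrac12,\qquad\sin^2\varphi\ge(1+s)\kappa .$$

Then $-n_*\log\cos\varphi\le n_*\varphi^2\le\zeta\ell+1$, and (10) yields

$$\sum_{j=1}^i\Gamma_{n_{j-1},n_j}(\nu_{ij})\le(1-\zeta)\ell+\mathcal O(1). \tag{11}$$

**Step 2: a function with a large error at time $n_*$.** By (6), there is $\varphi\in I_{i1}$ such that the iterates for $\frac12z^2\sin^2\varphi$, started at $1$, satisfy $|z_{n_1}|\ge e^{-\Gamma_{0,n_1}(\nu_{i1})}$. Starting from this function, we apply Lemma 3 successively for $j=2,\dots,i$. We use $(m,n)=(n_{j-1},n_j)$, the measure $\nu_{ij}$, and the tolerance $\eta'=\min\{\eta,s\kappa_+/Q\}/J$.

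After at most $J$ applications of the lemma, the function is a diagonal quadratic form with eigenvalues in $[(1+s)\kappa,\frac14]$, plus a term with a $J\eta'$-Lipschitz gradient. It is therefore κ-strongly convex, its gradient is $\frac34$-Lipschitz, and its minimizer is $0$. It also satisfies $\mathcal H_2$. So each application is legitimate, and one more is still allowed.

Since $n_*\le C\ell$, inequality (11) gives a function $F\in\mathcal C(\kappa)$ and a point $x_0$ of norm $1$ such that

$$\|x_{n_*}\|\ge\ell^{-C}e^{-(1-\zeta)\ell}. \tag{12}$$

When $c<1$, a single interval is enough. Take $J=1$ and $\kappa=\kappa_+$, and define $n_*$ as above. Choose $s,\zeta\in(0,1)$ with $c\frac{1+s}{1-s}\le1-2\zeta$, and let $a=(1+s)\sqrt\kappa$. Restricting (7) to $u\le(1-s)\frac\pi2$, we find $\varphi\in[a,a/\sin\frac{s\pi}2]$ such that

$$-\log|f_{0,n_*}(\varphi)|\le\frac{n_*a}{1-s}.$$

Choose $K\ge3$, $\kappa_0$ and $\eta'$ as before. Then (12) holds for $\frac12z^2\sin^2\varphi$.

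**Step 3: all earlier times.** We claim that for each $n\le n_*$ there is a function $F_n$ of the same kind, with a starting point of norm $1$, whose $n$-th iterate obeys the lower bound in (12) with a larger $C$.

For $n\le1$ we take $F_n=F$, since $\|x_1\|\ge\frac14\|x_0\|$. For $2\le n\le n_*$, inequality (3) gives

$$\kappa\|x_{n_*}\|^2\le E_{n_*}\le E_n\le5\max\{\|x_n\|,\|x_{n-1}\|\}^2 .$$

If the maximum is $\|x_n\|$, we take $F_n=F$. Otherwise we apply Lemma 3 once more, with $m=n-1$ and ν uniform on $[2\sqrt{\kappa_+},3\sqrt{\kappa_+}]$. Since $f_{n-1,n}=\cos\varphi$, we have $\Gamma_{n-1,n}(\nu)=\mathcal O(1)$. This proves the claim.

Finally, add $F_0,\dots,F_{n_*}$ in independent variables, together with one term $\frac\kappa2z^2$ started at $0$. The sum belongs to $\mathcal C(\kappa)$ and has the two additional properties in the statement. The iteration acts on each summand separately. Hence for each $n\le n_*$ the gradient at the $n$-th iterate has norm at least $\kappa\,\ell^{-C}e^{-(1-\zeta)\ell}$. On the other hand, $\varepsilon=e^{-\ell}\sqrt{2M_0}\le e^{-\ell}\sqrt{n_*+1}$. For large $\ell$, none of these iterates is an ε-solution. ∎

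### 4.4 Proof of Theorem 3

Let $X=\pi/\sqrt3$. For $0\le x\le X$ and $u=4x^2/\pi^2$, the product formula for the cosine gives $-\log|\cos x|\ge-\log|1-u|+(\frac{\pi^2}8-1)u$. Using $1/u\ge\frac34$ on $[1,\frac43]$, we obtain

$$\int_0^X-\log|\cos x|\,\frac{dx}x\ge\frac12\Big(\frac{\pi^2}6+\frac{1+\log3}4+\frac43\Big(\frac{\pi^2}8-1\Big)\Big)>1.24 .$$

Let $p=0.82$, so that $1.24\,p>1$ and $pX<1.49$. Choose a continuous function $g$, with compact support in $(0,X)$, such that $0\le g\le-\log|\cos|$ and $p\int g(x)\frac{dx}x>1$.

The schedule consists of consecutive runs of lengths $T_j=\lceil e^{j/(p\ell)}\rceil$, for $j\ge0$. We set $\beta_k=0$ at the first step of each run, and $\beta_k=1$ otherwise. The runs with $e^{j/(p\ell)}\le X/\sqrt\kappa$ have total length at most

$$\frac{(p\ell+1)X}{\sqrt\kappa}+p\ell\log\frac X{\sqrt\kappa}+1 .$$

This is less than $\frac32\ell/\sqrt\kappa$ for small κ and large $\ell$.

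Consider a positive eigenvalue of the Hessian, written $\sin^2\varphi$ with $\sqrt\kappa\le\varphi\le\frac\pi2$. By (5), for $n\ge\frac32\ell/\sqrt\kappa$ the corresponding component of the error satisfies

$$|z_n|\le|z_0|\cos^n\!\varphi\prod_{j:\,T_j\varphi\le X}|\cos(T_j\varphi)|\le|z_0|\cos^n\!\varphi\;\exp\Big(-\sum_jg(T_j\varphi)\Big).$$

We have $|T_j\varphi-\varphi e^{j/(p\ell)}|\le\varphi$. So $\frac1\ell\sum_jg(T_j\varphi)$ is a perturbed Riemann sum in the variable $\log x$, and it tends to $p\int g\frac{dx}x>1$ as $(\varphi,1/\ell)\to0$. Hence there is $\varphi_1>0$ such that $|z_n|\le e^{-\ell}|z_0|$ for all $\varphi\le\varphi_1$ and all large $\ell$. For $\varphi\ge\varphi_1$, the factor $\cos^n\varphi$ gives the same bound when κ is small. Summing over the eigenvalues gives $F(x_n)-F^*\le e^{-2\ell}M_0$. ∎

## A Technical results of Section 4

### A.1 Proof of Lemma 1

The Lyapunov sequence below is of the kind used in [2, 4, 6]. Its coefficients are chosen to follow the overdamped regime as well as the oscillating one. Set

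$$w_k=2(F(x_k)-F^*),\quad\delta_k=\|x_k-x_{k-1}\|^2,\quad h_k=d(x_k,X^*)^2,\quad H_k=\omega^2h_k,\quad P_k=\omega(h_k-h_{k-1}).$$

The growth condition and the inequality $|\sqrt{h_k}-\sqrt{h_{k-1}}|\le\sqrt{\delta_k}$ give

$$H_k\le w_k,\qquad|P_k|\le2\sqrt{H_k\delta_k}+\omega\delta_k\le2E_k. \tag{13}$$

**Step 1: use of the flatness.** Apply $\mathcal H_2$ at $y_k$, with $x^*$ the projection of $y_k$ on $X^*$. Together with $F(x_{k+1})\le F(y_k)-\frac12\|\nabla F(y_k)\|^2$, this gives

$$h_{k+1}\le d(y_k,X^*)^2-4(F(y_k)-F^*)+\|\nabla F(y_k)\|^2\le d(y_k,X^*)^2-2w_{k+1}.$$

The function $\|x\|^2-d(x,X^*)^2$ is convex, being a supremum of affine functions. Since $x_k=\frac{y_k+\beta_kx_{k-1}}{1+\beta_k}$, it follows that

$$d(y_k,X^*)^2\le(1+\beta_k)h_k-\beta_kh_{k-1}+\beta_k(1+\beta_k)\delta_k .$$

Therefore

$$P_{k+1}\le\beta_kP_k+2\omega(\delta_k-w_{k+1}). \tag{14}$$

**Step 2: the Lyapunov sequence.** Let $\sigma=\sqrt{|\tau^2-1|}+\eta$ and $\gamma=\tau^2-1+\sigma^2\ge0$. Define

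$$V_k=E_k+\tau P_k+\gamma H_k+2\tau\omega w_k,\qquad q_k(t)=\delta_k+tP_k+t^2H_k .$$

By (13), $q_k(t)\ge(\sqrt{\delta_k}-|t|\sqrt{H_k})^2-|t|\omega\delta_k$. Moreover,

$$V_k=(w_k-H_k)+q_k(\tau)+\sigma^2H_k+2\tau\omega w_k .$$

From now on the constants depend only on $T$ and η. Since $\sigma\ge\eta$, the form $(a-\tau b)^2+\sigma^2b^2$ is positive definite, uniformly in $\tau\in[0,T]$. Hence $E_k/C\le V_k\le CE_k$ for small ω.

The identity $q_k(\tau)+\sigma^2H_k-\sigma(P_k+2\tau H_k)=q_k(\tau-\sigma)$ also gives

$$\sigma(P_k+2\tau H_k)\le V_k+C\omega E_k. \tag{15}$$

**Step 3: decay.** We use (3), (14), the identity $H_{k+1}-H_k=\omega P_{k+1}$ and the hypothesis on $\beta_k$. Up to errors bounded by $C\omega(\xi+\omega)E_k$, they give

$$E_{k+1}-E_k\le-4\tau\omega\delta_k,\qquad P_{k+1}-P_k\le2\omega(\delta_k-w_{k+1}-\tau P_k),\qquad H_{k+1}-H_k\le\omega P_k .$$

The terms in $w_{k+1}$ cancel in $V_{k+1}-V_k$, and we obtain

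$$V_{k+1}-V_k\le-2\tau\omega V_k+\gamma\omega(P_k+2\tau H_k)+C\omega(\xi+\omega)E_k .$$

By (15),

$$V_{k+1}\le\big(1-\omega(2\tau-\gamma/\sigma)+C\omega(\xi+\omega)\big)V_k .$$

If $\tau\le1$, then $\gamma/\sigma\le2\eta$. If $\tau\ge1$, then $\gamma/\sigma\le2\sqrt{\tau^2-1}+\eta$. In both cases $2\tau-\gamma/\sigma\ge2r(\tau)-2\eta$. We conclude by multiplying these inequalities and comparing $V$ with $E$. ∎

### A.2 Proof of Lemma 2

We use the classical Poisson inequality [8, Chapter 6]. If $g$ is entire, of exponential type at most $D$ and bounded on $\mathbb R$, then for $a>0$,

$$\log|g(ia)|\le Da+\frac1\pi\int_{\mathbb R}\frac{a\log|g(x)|}{a^2+x^2}\,dx .$$

Since $f$ is even, $g(x)=f(\sqrt{a^2+x^2})$ is such a function, and $g(ia)=f(0)=1$. The substitution $x=a\tan u$ gives (7).

In the variable $\varphi=a/\cos u$, inequality (7) reads

$$\frac2\pi\int_a^\infty\frac{-\log|f(\varphi)|}{\varphi\sqrt{\varphi^2-a^2}}\,d\varphi\le D .$$

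The integrand is non-negative. Integrating over $a\in(0,b)$ and exchanging the integrals gives (8). ∎

### A.3 A technical lemma

The function Φ of Lemma 3 will exert a force at a set of times which we do not control. We first show that the effects of these forces cannot cancel on average.

**Lemma 4.** *Let ν and $I$ be as in Lemma 3. There exists $C=C(\nu,I)$ with the following property. Let $1\le m\le n$, and let $z_k(\varphi)$ solve (4) for any schedule, with $z_{-1}=z_0=0$, $e_k\in\{0,1\}$ and $e_{m-1}=1$. Then $|z_k|\le C$ on $I$ for all $k\le n$, and*

$$\int\log|z_n|\,d\nu\ge-\Gamma_{m,n}(\nu)-C .$$

**Proof.** We let φ be complex, with $0<\operatorname{Re}\varphi<\pi$ and $\operatorname{Im}\varphi\ge0$. The matrix $R(\varphi)$ is normal with eigenvalues $e^{\pm i\varphi}$, so its norm is $e^{\operatorname{Im}\varphi}$.

*Step 1: a domain on which the states are bounded.* For $\varphi=x+iy$, the condition $|\cos\varphi|\,e^y<1$ reads $(\cos^2x+\sinh^2y)e^{2y}<1$. It describes the region under the graph of a positive continuous function on $(0,\pi)$. This region contains the point $\varphi_0=\frac\pi2+it$, where $\sinh t=\frac1{10}$.

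Fix a smooth Jordan domain $U$ in the upper half-plane, containing $\varphi_0$, with $I\subset\partial U$ and with closure in this region. By (5) and a geometric series, $\|X_k\|\le C$ on $\overline U$ for all $k$. This proves the first assertion.

*Step 2: a bounded analytic function.* Let $p-1$ be the last index smaller than $n$ with $e_{p-1}=1$, so that $m\le p\le n$. Then $z_n=\cos^{n-p}\!\varphi\;\rho_{p,n}X_p$. Write

$$\rho_{k,n}\binom zv=a_k(z+iv)+b_k(z-iv),\qquad u_k=\frac{b_k}{a_k},\qquad\theta_k=\frac{1-\beta_k}{1+\beta_k}\in[0,1].$$

We have $a_n=b_n=\frac12$. The relation $\rho_{k,n}=\rho_{k+1,n}RB_k$ is Schur's recursion:

$$a_k=\frac{1+\beta_k}2e^{-i\varphi}\big(1+\theta_ke^{2i\varphi}u_{k+1}\big)a_{k+1},\qquad u_k=\frac{\theta_k+e^{2i\varphi}u_{k+1}}{1+\theta_ke^{2i\varphi}u_{k+1}}. \tag{16}$$

By induction, $a_k\ne0$ and $|u_k|\le1$ when $\operatorname{Im}\varphi>0$. The meromorphic function

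$$G=\frac{\rho_{p,n}X_p}{a_p}=z_p(1+u_p)+iv_p(1-u_p)$$

is therefore bounded on $U$ by a constant $C_1\ge1$ which depends only on $I$. In particular it has no pole on $\overline U$.

For real φ, we have $b_p=\overline{a_p}$ and the matrices $RB_k$ are contractions. Hence $2|a_p|=\|\rho_{p,n}\|\ge\|\rho_{m,n}\|\ge|f_{m,n}|$. On $I$ this gives

$$|z_n|\ge\tfrac12\,|G|\,|f_{m,n}|\cos^{n-m}\!\varphi. \tag{17}$$

*Step 3: a lower bound at $\varphi_0$.* At this point $\cos^2\varphi_0=-\frac1{100}$. By (4) and induction, the $z_k$ are real, $|z_k|\le\frac{100}{97}$ and $|z_{k+1}-e_k|\le\frac3{97}$. Hence $z_p\ge\frac{94}{97}$ and

$$iv_p=(z_p-z_{p-1})\tanh t\ge-\tfrac6{970}.$$

Moreover $e^{2i\varphi_0}=-e^{-2t}$, and $\frac{\theta+x}{1+\theta x}\ge x$ for $x\in(-1,1)$ and $\theta\in[0,1]$. By (16), $u_p$ is real and $-0.82<-e^{-2t}\le u_p\le1$. Therefore

$$G(\varphi_0)\ge\tfrac{94}{97}\cdot0.18-\tfrac{12}{970}>\tfrac17 .$$

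*Step 4: conclusion.* The function $\log(C_1/|G|)$ is superharmonic near $\overline U$ and non-negative on $\overline U$. Its integral against the harmonic measure of $U$ at $\varphi_0$ is thus at most $\log(7C_1)$. Since $U$ is smooth, this measure has a density bounded below on $I$, so it dominates a positive multiple of ν. It follows that $\int\log|G|\,d\nu\ge-C$, and (17) ends the proof. ∎

### A.4 Proof of Lemma 3

There is nothing to prove if $x_m=0$. Otherwise we rescale so that $\|x_m\|=1$. A gradient step does not increase the distance to the minimizer, so $\|y_{m-1}\|\ge1$.

The function Φ will exert a small constant force on $z$ while $x$ is far from $0$, and no force on $x$ along the trajectory. We build it from three functions of one variable. Below, $C_0$ denotes absolute constants.

**Step 1: the auxiliary functions.** Divide $(\frac12,1)$ into $n$ open intervals of equal length. One of them contains none of the numbers $\|y_k\|$, $0\le k<n$, because $\|y_{m-1}\|\ge1$. Let χ be a smooth function which increases from $0$ to $1$ within that interval, with $|\chi'|\le C_0n$ and $|\chi''|\le C_0n^2$. Then for $k<n$,

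$$\chi'(\|y_k\|)=0,\qquad e_k:=\chi(\|y_k\|)\in\{0,1\},\qquad e_{m-1}=1 .$$

Let $g$ be the odd function with $g'(z)=\min\{1,(2-|z|)_+\}$. Then $g(z)=z$ on $[-1,1]$, $|g|\le\frac32$ and $|zg'(z)|\le1$.

The third function restores the flatness. Set

$$Z=\{\log\|y_k\|:\ k<n,\ y_k\ne0\}\cup[-\log2,\infty),\qquad w(u)=\min\{1,n\,d(u,Z)\},$$

$$\psi(t)=\exp\Big(-2\int_{\log t}^\infty w(u)\,du\Big),\qquad\psi(0)=0 .$$

Then $\psi=1$ on $[\frac12,\infty)$, and $t\psi'(t)=2w(\log t)\psi(t)\le2\psi(t)$. Since $\int_{-\infty}^{-\log2}(1-w)\le2$, we have $\psi(t)\le4e^4t^2$. It follows that $\psi'(\|y_k\|)=0$ for all $k<n$. Finally, $t^2\psi''=(2w'+4w^2-2w)\psi$ almost everywhere, so $|\psi'|/t$ and $|\psi''|$ are at most $C_0n$.

**Step 2: the perturbation.** Let $\Phi_1(x,z)=\chi(\|x\|)g(z)$. With $X=(x,z)$, the quantity $\langle\nabla\Phi_1(X),X\rangle-2\Phi_1(X)$ vanishes for $\|x\|\le\frac12$. Everywhere, its absolute value is at most $2An$ for an absolute constant $A$. For $\lambda>0$, set

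$$\Phi(x,z)=-\lambda\big(\Phi_1(x,z)+An\,\psi(\|x\|)\big).$$

The function $2\psi-t\psi'$ is non-negative, and equals $2$ for $t\ge\frac12$. Hence $\langle\nabla\Phi(X),X\rangle\ge2\Phi(X)$ everywhere, and $\tilde F$ satisfies the same inequality.

We also have $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and $\nabla\Phi$ is $C_0n^2\lambda$-Lipschitz. With $C$ the constant of Lemma 4, we choose

$$\lambda=\frac1{n^2}\min\Big\{\frac\eta{C_0},\frac1{3C}\Big\}.$$

**Step 3: the trajectory.** By construction, $\nabla\Phi(y_k,z)=(0,-\lambda e_k)$ for $k<n$ and $|z|\le1$. Fix $\varphi\in I$, and let $z_k(\varphi)$ be the sequence of Lemma 4 for these forces $e_k$, which do not depend on φ.

By induction, the iterates for $\tilde F$ are exactly $\tilde x_k=(x_k,\lambda z_k(\varphi))$ for $k\le n$. Indeed, the last coordinate of the extrapolated point has absolute value at most $3C\lambda\le1$, so the formula for $\nabla\Phi$ applies at each step.

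By Lemma 4, some $\varphi\in I$ satisfies $|z_n(\varphi)|\ge e^{-\Gamma_{m,n}(\nu)-C}$. For this φ, the inequality $\|\tilde x_n\|\ge\lambda|z_n(\varphi)|$ is the announced bound. ∎
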